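# Zero-Sum Homotopies and the Accessibility of Regular Equilibria of Index +1

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The equilibria of a finite $N$-person game are the solutions of a complementarity problem in which the payoffs are parameters. Meister [11] showed that two nondegenerate games $u_0,u_1$ with the same strategy sets can be joined by a *bridge*, a curve of games along which the equilibria form finitely many disjoint paths. His curves are, up to a positive factor,

$$(1-t)u_0+tu_1+t(1-t)s \qquad (0\le t\le 1),$$

and almost every control point $s$ will do. The point $s$ serves there only to avoid degeneracy. But it also decides where the paths lead, and we ask which equilibria can be reached by varying it.

If $u_0$ has only one equilibrium, the path starting there ends in an equilibrium of index $+1$. For the classical methods this necessary condition is not sufficient. The Lemke–Howson paths may miss equilibria of index $+1$ (see Shapley [13]). Balthasar [1] proved that the van den Elzen–Talman algorithm, which implements the linear tracing procedure, may generically miss them too, although it has a continuum of starting points. Over the complex numbers, by contrast, the random linear homotopy of Beltrán and Pardo can reach every root of a regular polynomial system (see [2]).

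We show that for Meister's bridges the index is the only obstruction. Every equilibrium of index $+1$ of a nondegenerate game is reached for a set of control points of positive measure. The same holds for straight lines starting from pairwise zero-sum games, which can be solved by linear programming. With two control points, any two equilibria of index $+1$ of any two nondegenerate games with the same strategy sets can be joined.

These results rest on a characterization of the index (Theorem 3.2). *A regular equilibrium $x$ of a game $u$ has index $+1$ if and only if there is a pairwise zero-sum game $Z$ such that $x$ is a regular equilibrium of $u+\lambda Z$ for all $\lambda\ge0$, and the only equilibrium for all large $\lambda$.* The closest earlier results are those of von Schemde and von Stengel [12] for two players and of Govindan, Laraki, and Pahl [6] for $N$ players. They make an equilibrium of index $+1$ unique by adding strategies, and in [6] it need only be isolated. Kreps [10] constructs games with a prescribed unique equilibrium, without reference to a given game. Here the strategy sets stay fixed, and the given game is deformed along a single ray on which $x$ never becomes singular.

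The main step is a theorem on bilinear forms in Section 2. Its use of widely separated scales follows an idea of Fisher and Fuller [5]. Large skew perturbations also occur in Crauel, Damm, and Ilchmann [4], who study stability for large $\lambda$. We need nonsingularity for all $\lambda\ge0$, with prescribed zero blocks.

## 1. GAMES, BRIDGES, AND INDICES

Fix $N\ge2$ players with finite strategy sets $S_i$. Write $\mathbb R^k=\bigoplus_i\mathbb R^{S_i}$, and let $\Sigma\subset\mathbb R^k$ be the set of mixed strategy profiles. A *game* $u$ is an array of payoffs. Let $g^u_{i\nu}(y)$ be the payoff to player $i$ from the strategy $\nu\in S_i$ against $y$. This polynomial does not depend on $y_i$ and is linear in each other $y_j$. A point $y\in\Sigma$ is an *equilibrium* iff

$$\langle y'-y,\,g^u(y)\rangle\le0\qquad(y'\in\Sigma).\tag{1.1}$$

A *pairwise zero-sum game* is given by a skew $k\times k$ matrix $Z$ whose $N$ diagonal blocks vanish. The entry $Z_{i\nu,j\mu}$ is the amount which $j$ pays to $i$ when they play $\mu$ and $\nu$. Thus $g^Z(y)=Zy$ on $\Sigma$. These games form a linear space $\mathscr Z$.

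Let $x$ be an equilibrium of $u$ with supports $T_i\subset S_i$. Let $V_i\subset\mathbb R^{S_i}$ consist of the vectors supported in $T_i$ with coordinate sum zero. On $V=\bigoplus V_i$ define

$$B_u(z,z'):=-\langle z,\,Dg^u(x)z'\rangle .$$

This form vanishes on each $V_i\times V_i$. The sign of the determinant of a bilinear form does not depend on the basis. On the zero space the determinant is $1$.

**1.2. DEFINITION.** The equilibrium $x$ is *regular* if no strategy outside the $T_i$ is a best reply to $x$ and $B_u$ is nonsingular. Its *index* is then $\operatorname{sign}\det B_u$. A game is *nondegenerate* if all its equilibria are regular.

The equilibria of $u$ correspond to the solutions $(y,r,v)\in\mathbb R^k_+\times\mathbb R^k_+\times\mathbb R^N$ of

$$\mathrm P(u):\qquad r_{i\nu}+g^u_{i\nu}(y)-v_i=0,\qquad \sum_\nu y_{i\nu}-1=0,\qquad \langle y,r\rangle=0 .$$

Such a problem, possibly with further variables, is nondegenerate in the sense of [11] if the following holds at each solution: the first $k+N$ equations have a surjective derivative with respect to those variables which are not at a bound. For $\mathrm P(u)$ this agrees with Definition 1.2. Indeed, if some $y_{i\nu}=r_{i\nu}=0$, there are too few such variables. Otherwise elimination of $r$ and $v$ leaves the form $B_u$.

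**1.3. DEFINITION.** A smooth curve of games $\gamma(t)$, $0\le t\le1$, is a *bridge* if $\mathrm P(\gamma(t))$, with $t\in[0,1]$ as a further variable, is nondegenerate.

In this case $\gamma(0)$ and $\gamma(1)$ are nondegenerate. By [11, 2.7 and 2.8], the pairs $(y,t)$ with $y$ an equilibrium of $\gamma(t)$ form finitely many disjoint loops and arcs. The arcs are called *channels*, and their endpoints are exactly the pairs with $t\in\{0,1\}$. We call a channel *crossing* if it joins $t=0$ to $t=1$. If it ends in $(x,1)$, we say that it *leads to* $x$. Multiplying $\gamma$ by a smooth positive function changes none of these notions.

The following facts are well known.

**1.4. PROPOSITION.** *The indices of the equilibria of a nondegenerate game add up to $1$. The endpoints of a channel have equal indices if it is crossing, and opposite indices otherwise. Every bridge has a crossing channel.*

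*Proof.* As in [9], the equilibria are the fixed points of the map sending $y$ to the point of $\Sigma$ nearest to $y+g^u(y)$. Near a regular equilibrium $x$ this map takes its values in $x+V$, and its fixed point index is $\operatorname{sign}\det B_u$. The first statement follows from the convexity of $\Sigma$. The second is the homotopy invariance of the index (cf. [8]), applied to a neighbourhood of the channel which meets no other component. Finally, $\gamma(0)$ has an odd number of equilibria, so the channels cannot pair them all among themselves. ∎

**1.5. PROPOSITION.** *Let the smooth curves $\gamma_\theta$ depend affinely on $\theta\in\mathbb R^m$. Suppose that for each $t$ either $\gamma_\theta(t)$ is a nondegenerate game independent of $\theta$, or the range of $\partial\gamma_\theta(t)/\partial\theta$ contains $\mathscr Z$. Then $\gamma_\theta$ is a bridge for almost every $\theta$.*

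*Proof.* By the transversality theorem [11, Theorem 3.2], it suffices to verify nondegeneracy with $\theta$ counted among the variables. In the first case this is clear.

In the second case consider the game in $\mathscr Z$ in which $j$ pays one unit to $i$ whenever $i$ plays $\nu$. Adding it raises $g_{i\nu}$ by $1$ and changes all $g_{j\mu}$ by a common amount, which $v_j$ can compensate. So the first $k$ equations can be varied freely without affecting the last $N$. Those are varied by one positive coordinate of each $y_i$. ∎

## 2. SKEW DEFORMATIONS OF HOLLOW FORMS

In this section $V$ is any finite-dimensional real vector space, and $V_1,\dots,V_N$ are subspaces whose sum is direct. They need not span $V$. A bilinear form is *hollow* if it vanishes on each $V_i\times V_i$. We assume that

(1) $B$ is a hollow form with $\det B>0$;

(2) if $\dim V$ is odd, $O$ is a nonempty open subset of $\{z\mid B(z,z)>0\}$; if $\dim V$ is even, $O=V$.

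**2.1. DEFINITION.** A hollow skew form $K$ is *admissible* if $B+\lambda K$ is nonsingular for all $\lambda\ge0$. It is a *reduction* if, in addition, $K\ne0$ and $B$ is nonsingular on $\ker K$.

We look for an admissible form with the smallest possible kernel, and shall build it from reductions of rank two and four.

For $\varphi\in V^*$ define $\varphi^\sharp\in V$ by $B(\varphi^\sharp,\cdot)=\varphi$, and put $C(\psi,\varphi):=\psi(\varphi^\sharp)$. The matrix of $C$ is the transposed inverse of that of $B$. For $\varphi_1,\dots,\varphi_r\in V^*$ let

$$G:=\big(C(\varphi_i,\varphi_j)\big),\qquad \Delta(\varphi_1,\dots,\varphi_r):=\det G .$$

Suppose the $\varphi_i$ are independent, with common kernel $U$. Let $K=\sum A_{ij}\,\varphi_i\otimes\varphi_j$ with $A$ skew. Then

$$\det(B+\lambda K)=\det B\cdot\det(I-\lambda AG),\qquad \operatorname{sign}\det(B|_U)=\operatorname{sign}\det G.\tag{2.2}$$

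To see this, take the $\varphi_i$ as the first $r$ coordinates. The first formula follows on transposing $B+\lambda K$, and the second is Jacobi's formula for complementary minors. We write $\varphi\wedge\psi=\varphi\otimes\psi-\psi\otimes\varphi$.

**2.3. PROPOSITION.** *In each of the following cases the common kernel of the $\varphi_i$ is the kernel of a reduction:*

(1) *$\varphi_1\wedge\varphi_2$ is hollow and $\Delta(\varphi_1,\varphi_2)>0$;*

(2) *$\varphi_1\wedge\varphi_2$ and $\varphi_3\wedge\varphi_4$ are hollow, $\Delta(\varphi_1,\varphi_2)=0$, and $D:=\Delta(\varphi_1,\dots,\varphi_4)>0$.*

*Proof.* In both cases the $\varphi_i$ are independent, and $B$ is nonsingular on their common kernel by (2.2).

(1) We have $\det(B+\lambda\,\varphi_1\wedge\varphi_2)/\det B=1+\alpha\lambda+\Delta(\varphi_1,\varphi_2)\lambda^2$ for some $\alpha$. Replacing $\varphi_1$ by $-\varphi_1$ if necessary, we obtain $\alpha\ge0$.

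(2) By (2.2), $\det(B+s\,\varphi_1\wedge\varphi_2+t\,\varphi_3\wedge\varphi_4)/\det B$ has the form

$$P(s,t)=1+\beta st+Ds^2t^2+\alpha s+\delta s^2t+(c_1t+c_2t^2+c_3st^2).$$

By changing the signs of $\varphi_1$ and $\varphi_3$ we arrange that $\alpha,\delta\ge0$, and that $\beta\ge0$ if $\alpha=\delta=0$. There is a constant $c$ such that for $0<\eta\le1$ and $\lambda\ge0$

$$P(\lambda/\eta,\lambda\eta)\ \ge\ 1+D\lambda^4+\Big[\beta\lambda^2+\frac{\alpha\lambda+\delta\lambda^3}{\eta}\Big]-c\eta(1+D\lambda^4).$$

If $\alpha=\delta=0$, the bracket is nonnegative. Otherwise choose a compact interval in $(0,\infty)$ outside of which $|\beta|\lambda^2\le\frac12(1+D\lambda^4)$. On this interval the bracket is nonnegative for small $\eta$. In either case $P(\lambda/\eta,\lambda\eta)>0$ for all $\lambda\ge0$ once $\eta$ is small. So $\eta^{-1}\varphi_1\wedge\varphi_2+\eta\,\varphi_3\wedge\varphi_4$ is the required reduction. ∎

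The next proposition is the only place where we use that $B$ itself is hollow.

**2.4. PROPOSITION.** *If $\dim V\ge2$, there is a reduction whose kernel meets $O$.*

*Proof.* We shall use the following remark: if independent functionals have a common zero in $O$, then so have all nearby functionals. Subspaces $V_i$ of dimension at most $1$ impose no condition on skew forms, and we discard them.

First suppose that no $V_i$ remains. Choose $\zeta\in O$, with $\zeta=0$ in even dimension, and let $E\subset V^*$ be its annihilator. Then $\dim E$ is even, and $\det(C|_E)>0$ by (2.2). By Proposition 2.3(1) it suffices to find a plane in $E$ on which $C$ has positive determinant. We may assume $\dim E\ge4$. Any plane on which the quadratic form $C(\varphi,\varphi)$ is definite will do. If there is none, this quadratic form has at most one positive and one negative square, so it vanishes on a hyperplane of $E$. On that hyperplane $C$ is skew. It is not zero there, since a nonsingular form cannot vanish on a subspace of more than half the dimension. Hence $C$ is skew and nonzero on some plane, and its determinant on this plane is positive.

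Now let $V_1$ have the largest dimension among the $V_i$, with $\dim V_1\ge2$. Choose a complement $R$ of $V_1$ containing the other $V_i$, and a vector $\zeta\in O$, subject to the following rules. If $\dim V$ is even, take $\zeta=0$. If $\dim V$ is odd and $\dim V_1=2$, then $\bigoplus V_i$ has even dimension; take $\zeta$ outside this sum and let $R$ contain $\zeta$. Otherwise the choice is arbitrary.

Let $\zeta_1$ be the component of $\zeta$ in $V_1$ along $R$. Either $\zeta_1=0$ or $\dim V_1\ge3$. Hence there are $e,e'\in V_1$, independent modulo $\mathbb R\zeta_1$, with $B(e,\zeta)=0$.

Let $X$ and $Y$ be the annihilators of $R$ and $V_1$. Then $V^*=X\oplus Y$, we may identify $X$ with $V_1^*$, and $a\wedge c$ is hollow for all $a\in X$, $c\in Y$. For $v\in V_1$ put $b_v:=B(v,\cdot)$. Since $B$ is hollow, $b_v\in Y$. Moreover

$$C(a,b_v)=a(v),\qquad C(c,b_v)=0\qquad(a\in X,\ c\in Y).\tag{i}$$

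Put $b:=b_e$, and choose $a_0,a_1\in X$ vanishing at $\zeta$ with

$$a_0(e)=a_1(e')=0,\qquad a_0(e')=a_1(e)=1.$$

By Proposition 2.3(1) we may assume that

$$\Delta(a,c)\le0\quad\text{whenever } a\in X \text{ and } c\in Y\text{ have a common zero in }O.\tag{ii}$$

Since $a_0(\zeta)=b(\zeta)=0$, this applies to all pairs near $(a_0,b)$.

Define a linear map $M\colon V_1\to V_1$ by $a(Mv)=C(b_v,a)$ for $a\in X$. By (i), $\Delta(a,b_v)=-a(v)\,a(Mv)$. So $a(v)\,a(Mv)\ge0$ for $(a,v)$ near $(a_0,e)$. For fixed $v$ near $e$, the factor $a(v)$ changes sign across a hyperplane of $X$ passing near $a_0$. Thus $a(Mv)$ vanishes on an open part of this hyperplane, and $Mv\in\mathbb Rv$. A linear map with an open set of eigenvectors is scalar. Hence, for some $\kappa\ge0$,

$$C(b_v,a)=\kappa\,a(v),\qquad\Delta(a,b_v)=-\kappa\,a(v)^2\qquad(a\in X,\ v\in V_1).\tag{iii}$$

We claim that $\kappa>0$. If $\kappa=0$, then by (ii) and (iii) the function $\Delta(a,\cdot)$ on $Y$ has a local maximum at $b_v$ for all $(a,v)$ near $(a_0,e)$. Its derivative in the direction $c\in Y$ vanishes, which gives

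$$C(a,a)\,C(b_v,c)=a(v)\,C(c,a).\tag{iv}$$

This polynomial identity then holds for all $a\in X$, $v\in V_1$, $c\in Y$. Given $a$, choose $v\neq0$ with $a(v)=0$. The functional $C(b_v,\cdot)$ is nonzero and vanishes on $X$, so it does not vanish on $Y$. By (iv), $C(a,a)=0$. Using (iv) again, we find $C(c,a)=0$ for all $c\in Y$, $a\in X$. But $c=B(\cdot,e)$ lies in $Y$, and $C(c,a_1)=B(a_1^\sharp,e)=1$. This proves the claim.

Now consider the quadratic form $D(c):=\Delta(a_0,b,a_1,c)$ on $Y$. If $C(b,c)=0$, then by (i) and (iii) the row and the column of $b$ in this determinant are $(0,0,\kappa,0)$ and $(0,0,1,0)^T$. Therefore

$$D(c)=-\kappa\,\Delta(a_0,c)\qquad\text{if } C(b,c)=0.\tag{v}$$

In particular $D(b_{e'})=\kappa^2>0$. Since $\Delta(a_0,b)=0$, Proposition 2.3(2) completes the proof in even dimension.

Let $\dim V$ be odd, and put $Y_0:=\{c\in Y\mid c(\zeta)=0\}$. The map $v\mapsto b_v$ is injective and $\dim V_1+\dim Y$ is odd. Hence

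$$\dim Y_0\ge\dim Y-1\ge\dim V_1\ge2.$$

We show that $D(c_0)\ge0$ for some $c_0\in Y_0\setminus\mathbb Rb$. If $\dim Y_0\ge3$, choose such a $c_0$ with $C(b,c_0)=0$ and apply (v) and (ii). If $\dim Y_0=2$, then $\dim V=5$. For any $c_0\in Y_0\setminus\mathbb Rb$ the common kernel of $a_0,b,a_1,c_0$ is then $\mathbb R\zeta$, and $D(c_0)>0$ by (2.2), because $B(\zeta,\zeta)>0$.

For $\tau\ne0$ we have

$$D(c_0+\tau b_{e'})+D(c_0-\tau b_{e'})=2D(c_0)+2\tau^2\kappa^2>0.$$

So $D(c)>0$ for some $c\in Y$ arbitrarily close to $c_0$. The independent functionals $a_0,b,a_1,c_0$ vanish at $\zeta$, so $a_0,b,a_1,c$ have a common zero in $O$. Proposition 2.3(2) applies again. ∎

On a subspace $U\subset V$, hollowness will refer to the subspaces $U\cap V_i$.

**2.5. LEMMA.** *Every hollow skew form on $U$ extends to a hollow skew form on $V$.*

*Proof.* Skew forms on $V$ are linear functionals on $\bigwedge^2V$. We need one which equals the given form on $\bigwedge^2U$ and vanishes on $\bigoplus\bigwedge^2V_i$. It suffices to show that these prescriptions agree on the intersection.

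Let $\omega=\sum\omega_i\in\bigwedge^2U$ with $\omega_i\in\bigwedge^2V_i$, and regard bivectors as maps $V^*\to V$. A functional can be prescribed independently on each $V_i$, so the range of $\omega$ contains the range of each $\omega_i$. Hence $\omega_i\in\bigwedge^2(U\cap V_i)$, and the given form vanishes on $\omega$. ∎

**2.6. THEOREM.** *Under assumptions* (1) *and* (2) *there is an admissible form which is nonsingular if $\dim V$ is even, and whose kernel is a line meeting $O$ if $\dim V$ is odd.*

*Proof.* We use induction on $\dim V$. If $\dim V\le1$, take the zero form. Otherwise let $K$ be a reduction whose kernel $U$ meets $O$. Then $\dim U$ is smaller than $\dim V$ and has the same parity. The leading coefficient of $\det(B+\lambda K)$ is positive. It is the product of $\det(B|_U)$ and the determinant of a nonsingular skew matrix, so $\det(B|_U)>0$.

The induction hypothesis, applied to $B|_U$ and $O\cap U$, gives an admissible form $K'$ on $U$ with kernel $U'\subset U$ of the required kind. Extend $K'$ by Lemma 2.5 and put $K_\varepsilon:=K+\varepsilon K'$.

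We claim that $K_\varepsilon$ is admissible for small $\varepsilon>0$. Otherwise there are $\varepsilon_n\downarrow0$, $\lambda_n\ge0$, and unit vectors $z_n\to z$ with

$$B(\cdot,z_n)+\lambda_nK(\cdot,z_n)+\lambda_n\varepsilon_nK'(\cdot,z_n)=0.\tag{i}$$

Since $K$ is admissible, $\lambda_n\to\infty$. Division by $\lambda_n$ shows that $z\in U$. On $U$ the middle term of (i) vanishes. Since $K'$ is admissible on $U$, it follows in the same way that $\lambda_n\varepsilon_n\to\infty$ and $z\in U'$. This is impossible in even dimension. In odd dimension it implies $B(z,z)>0$. But evaluating (i) at $z_n$ gives $B(z_n,z_n)=0$, a contradiction.

Finally, let $z_n\in\ker K_{\varepsilon_n}$ be unit vectors with $\varepsilon_n\downarrow0$ and $z_n\to z$. Then $z\in U$, and $K'(\cdot,z_n)$ vanishes on $U$, so $z\in U'$. Thus $\dim\ker K_\varepsilon\le\dim U'$ for small $\varepsilon$. In odd dimension $\ker K_\varepsilon$ is nonzero. It is therefore a line tending to $U'$, and it meets $O$ for small $\varepsilon$. ∎

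## 3. ZERO-SUM SIDE PAYMENTS

Let $x$ be a regular equilibrium of $u$. We return to the spaces $V_i$ and $V$ of Section 1, and write $g=g^u$ and $B=B_u$. Let $\rho$ be the diameter of $\Sigma$, and define a polynomial $\psi$ on $\mathbb R^k\times\mathbb R$ by

$$t\,\psi(\zeta,t)=-\langle\zeta,\,g(x+t\zeta)-g(x)\rangle .$$

Then $\psi(-\zeta,-t)=\psi(\zeta,t)$, and $\psi(\zeta,0)=B(\zeta,\zeta)$ for $\zeta\in V$.

If $\dim V$ is odd, every skew form on $V$ has a kernel. Along this kernel the side payments have no effect, and $u$ itself must exclude further equilibria, even far from $x$. This is the reason for the set $O$ in Section 2.

**3.1. PROPOSITION.** *If $\dim V$ is odd, then*

$$O:=\{\zeta\in V\setminus\{0\}\mid\psi(\zeta/|\zeta|,t)>0\ \text{ for all } |t|\le\rho\}$$

*is a nonempty open subset of $\{z\mid B(z,z)>0\}$, invariant under multiplication by nonzero scalars.*

*Proof.* Only nonemptiness needs proof. A nonsingular form in odd dimension is not skew. Since $B$ is hollow, there are $i\neq j$, $z_i\in V_i$, and $z_j\in V_j$ with $B(z_i,z_j)+B(z_j,z_i)\ne0$. After changing the sign of $z_j$ if necessary and scaling, $\zeta=z_i+z_j$ is a unit vector with $B(\zeta,\zeta)>0$. Only two players move along $\zeta$, so $\langle\zeta,g(x+t\zeta)\rangle$ is affine in $t$. Hence $\psi(\zeta,t)=B(\zeta,\zeta)$ for all $t$. ∎

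**3.2. THEOREM.** *A regular equilibrium $x$ of a finite game $u$ with $N\ge2$ players has index $+1$ if and only if there is a pairwise zero-sum game $Z$ such that*

(1) *$x$ is a regular equilibrium of $u+\lambda Z$ for all $\lambda\ge0$;*

(2) *$x$ is the only equilibrium of $u+\lambda Z$ for all sufficiently large $\lambda$.*

*Proof.* Suppose $Z$ exists. By (1) the index of $x$ does not depend on $\lambda$, and by (2) and Proposition 1.4 it equals $+1$.

Conversely, let $\det B>0$. Choose $K$ by Theorem 2.6, using in odd dimension the set $O$ of Proposition 3.1. Since $x_i\notin V_i$, there is a linear projection $\pi_i$ of $\mathbb R^{S_i}$ onto $V_i$ with $\pi_ix_i=0$. Put $\pi=\bigoplus\pi_i$ and

$$\ell_i(y)=\sum_{\nu\in S_i}y_{i\nu},\qquad p_i(y)=\sum_{\nu\notin T_i}y_{i\nu},\qquad p=\sum_ip_i .$$

With indices taken modulo $N$, define $Z\in\mathscr Z$ by

$$\langle y',Zy\rangle=-K(\pi y',\pi y)+\sum_i\big(\ell_{i+1}(y')\,p_i(y)-p_i(y')\,\ell_{i+1}(y)\big).$$

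The sum makes each player pay a fine to the next one for leaving his support. We have $B_Z=K$, and for $y,y'\in\Sigma$

$$\langle y'-y,Zy\rangle=-K(\pi y',\pi y)-p(y')+p(y).\tag{i}$$

For $y=x$ the right side is $-p(y')$. So $x$ is an equilibrium of $u+\lambda Z$, with the same best replies as in $u$. Since $B+\lambda K$ is nonsingular, (1) holds.

Now let $\lambda>0$, and let $y=x+z$ be an equilibrium of $u+\lambda Z$. Note that $\pi y=\pi z$, $p(y)=p(z)\ge0$, and $\langle z,g(x)\rangle\le0$. From (1.1) and (i) with $y'=x$ we obtain

$$0\le\lambda p(z)\le\langle z,g(y)\rangle\le\langle z,g(y)-g(x)\rangle\le L|z|^2,\tag{ii}$$

where $L$ is a Lipschitz constant of $g$ on $\Sigma$. Choose $\delta>0$ such that $x+e\in\Sigma$ for all $e\in V$ with $|e|\le\delta$. For these $e$ we have $\langle e,g(x)\rangle=0$, and the choice $y'=x+e$ gives

$$-\lambda K(e,\pi z)\le\langle z,g(y)\rangle-\langle e,g(y)-g(x)\rangle\le L(\rho+\delta)|z|.\tag{iii}$$

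Suppose (2) fails. Then there are $\lambda_n\to\infty$ and equilibria $x+t_n\zeta_n$ of $u+\lambda_nZ$ with $|\zeta_n|=1$ and $0<t_n\le\rho$. We may assume $\zeta_n\to\zeta$ and $t_n\to t$.

By (ii), $p(\zeta)=0$. The coordinates of $\zeta$ outside the supports are nonnegative, and all $\ell_i(\zeta)$ vanish, so $\zeta\in V$. By (iii), applied to $\pm e$, we get $\zeta\in\ker K$. This is impossible if $\dim V$ is even. If $\dim V$ is odd, it gives $\zeta\in O$ and hence $\psi(\zeta,t)>0$. But (ii) shows that $\psi(\zeta_n,t_n)\le0$ for all $n$. This contradiction proves (2). ∎

## 4. EQUILIBRIA ACCESSIBLE BY BRIDGES

Every crossing channel must pass through each value of $t$. A game with a single equilibrium therefore lets only one of them through, and Theorem 3.2 allows us to decide where it goes afterwards.

**4.1. LEMMA.** *Let $u,x,Z$ satisfy* (1) *and* (2) *of Theorem* 3.2, *and let $x$ be the only equilibrium of $u+\Lambda Z$, where $\Lambda>0$. Then there is an $\varepsilon>0$ with the following property. Let $\gamma$ be a bridge with $\gamma(1)=u$, let $0<t^*<1$, and let $\lambda\colon[t^*,1]\to[0,\Lambda]$ satisfy $\lambda(t^*)=\Lambda$ and*

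$$|\gamma(t)/t-u-\lambda(t)Z|<\varepsilon\qquad(t^*\le t\le1).$$

*Then $\gamma$ has exactly one crossing channel, and it leads to $x$.*

*Proof.* The point $x$ is a regular equilibrium of every game on the compact segment from $u$ to $u+\Lambda Z$. By the implicit function theorem there are $\delta,\varepsilon>0$ such that each game within $\varepsilon$ of this segment has exactly one equilibrium within $\delta$ of $x$, depending continuously on the game. Limits of equilibria are equilibria. So, after decreasing $\varepsilon$, the games within $\varepsilon$ of $u+\Lambda Z$ have no other equilibrium.

Hence $\gamma(t^*)$ has a single equilibrium $y^*$, and $(y^*,t^*)$ is joined to $(x,1)$ by a path of equilibria. A crossing channel exists by Proposition 1.4, and every crossing channel contains $(y^*,t^*)$. ∎

We first apply this to the curves of [11],

$$\gamma_s(t)=(1-t)u_0+tu_1+t(1-t)s.\tag{4.2}$$

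**4.3. THEOREM.** *Let $u_0,u_1$ be nondegenerate games and $x$ an equilibrium of $u_1$ of index $+1$. Then for almost every $s$ in some nonempty open set, $\gamma_s$ is a bridge with exactly one crossing channel, and this channel leads to $x$.*

*In particular, if $u_0$ has only one equilibrium, then the equilibria of $u_1$ reached from it for a set of $s$ of positive measure are exactly those of index $+1$.*

*Proof.* Choose $Z,\Lambda,\varepsilon$ for $(u_1,x)$ as in Lemma 4.1. For $\mu>\Lambda$ put $t^*=1-\Lambda/\mu$ and $\lambda(t)=\mu(1-t)$. Then

$$\gamma_s(t)/t-u_1-\lambda(t)Z=\frac{1-t}{t}\,u_0+(1-t)(s-\mu Z).$$

If $\mu$ is large and $|s-\mu Z|<1$, the right side has norm less than $\varepsilon$ on $[t^*,1]$. The first statement now follows from Proposition 1.5 and Lemma 4.1. The second follows from the first and Proposition 1.4. ∎

If the starting game may be varied, straight lines suffice.

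**4.4. THEOREM.** *Let $u$ be a nondegenerate game. For almost every $Z'\in\mathscr Z$ the segment $(1-t)Z'+tu$ is a bridge and $Z'$ has exactly one equilibrium. The crossing channel leads to a given equilibrium $x$ of $u$ for a set of $Z'$ of positive measure in $\mathscr Z$ if and only if $x$ has index $+1$.*

*Proof.* By Proposition 1.5 the segment is a bridge for almost every $Z'$, and then $Z'$ is nondegenerate. At each of its equilibria the form $B_{Z'}$ is skew and nonsingular, so the index is $+1$. By Proposition 1.4 there is only one equilibrium, and the crossing channel leads to an equilibrium of index $+1$.

Conversely, let $x$ have index $+1$, and choose $Z,\Lambda,\varepsilon$ as in Lemma 4.1. With $t^*=1/(1+\Lambda)$ and $\lambda(t)=(1-t)/t$, the inequality of that lemma holds whenever $|Z'-Z|<\varepsilon/\Lambda$. ∎

The equilibrium of $Z'$ can be computed by linear programming (see [3]). Suppose that starting games are drawn independently from an everywhere positive density on $\mathscr Z$. Then with probability one the crossing channels eventually produce all equilibria of $u$ of index $+1$. The other channels of any one of these bridges lead from them to all equilibria of index $-1$.

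We next prescribe both ends of the channel.

**4.5. THEOREM.** *Let $x_0,x_1$ be equilibria of index $+1$ of nondegenerate games $u_0,u_1$. For almost every $(s_0,s_1)$ in some nonempty open set,*

$$\gamma(t)=(1-t)u_0+tu_1+t(1-t)\big((1-t)s_0+ts_1\big)$$

*is a bridge whose only crossing channel joins $(x_0,0)$ to $(x_1,1)$. If $u_0=u_1$ and $x_0\ne x_1$, no bridge of the form* (4.2) *joins these points.*

*Proof.* Choose $Z_j,\Lambda_j$ for $(u_j,x_j)$ as in Lemma 4.1, and put $s_j=\mu Z_j$. On $[1-\Lambda_1/\mu,\,1]$ we have

$$\gamma(t)/t-u_1-\mu(1-t)Z_1=\frac{1-t}{t}\,u_0+\mu(1-t)^2(Z_0-Z_1),$$

which tends to zero uniformly as $\mu\to\infty$. The corresponding estimate holds for the reversed curve $\gamma(1-t)$. For a fixed large $\mu$, both curves thus satisfy the inequality of Lemma 4.1, and they continue to do so for nearby $(s_0,s_1)$. Together with Proposition 1.5 this proves the first statement.

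If $u_0=u_1$, then $\gamma_s(t)=\gamma_s(1-t)$, so the reflection $(y,t)\mapsto(y,1-t)$ permutes the channels. A crossing channel contains a point with $t=\frac12$ and is therefore mapped to itself. Its endpoints are $(x,0)$ and $(x,1)$ for one and the same $x$. ∎

Finally, the interaction between the players in the starting game of Theorem 4.4 cannot be dispensed with. Call $h$ a *bonus game* if each player's payoff depends only on his own strategy. The linear tracing procedure and the global Newton method of Govindan and Wilson [7] follow, up to scaling, segments starting from such games. The example below is modelled on the coordination games which Balthasar [1] uses for linear tracing.

**4.6. PROPOSITION.** *Let $u$ be a $3\times3$ bimatrix game sufficiently close to the game in which both payoff matrices are the identity. Its completely mixed equilibrium $x$ has index $+1$. But no bridge $(1-t)h+tu$ starting from a bonus game $h$ has a crossing channel leading to $x$.*

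*Proof.* For the identity game, $B_u$ has the matrix $-\left(\begin{smallmatrix}0&I_2\\I_2&0\end{smallmatrix}\right)$ in a suitable basis. So the index is $+1$, also for nearby games. We shall join $x$ to another equilibrium of $u$ through equilibria of the games $u+\lambda h$, where $\lambda=(1-t)/t$.

The solution of the equations making both players indifferent among all three strategies is affine in $\lambda$. It is not constant, since $h$ is nondegenerate. Follow it from $x$ until, at some $\lambda^*>0$, a coordinate vanishes, say $y_{1\nu}=0$.

Keep $\lambda^*$ and $y_1$ fixed. Move $y_2$ along the line on which player 1 stays indifferent between his two other strategies, in the direction of decreasing $y_{2\nu}$. In the identity game the other coordinates of $y_2$ increase strictly along this line, and $\nu$ becomes strictly worse for player 1. These properties do not involve $h$ and persist for nearby $u$. So we pass through equilibria until $y_{2\nu}=0$.

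We have reached the solution of the indifference equations in which both players omit $\nu$. This solution is affine in $\lambda$, and so are the inequalities which make it an equilibrium. They hold at $\lambda^*$ and at $0$, hence in between. The channel through $(x,1)$ therefore returns to $t=1$. ∎

Theorems 4.3–4.5 give no lower bound for the probability of reaching a prescribed equilibrium. They also leave open which pairs of equilibria of index $-1$ can be joined by a crossing channel, and whether one control point suffices in Theorem 4.5 for almost every pair of games.
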